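# Minimax detection of intrinsic noise in analytic stochastic differential mixed-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential mixed-effects models split the variability of longitudinal data into heterogeneity between subjects, intrinsic noise and measurement error. We study how small the intrinsic noise can be and still be distinguished from the other two. A scalar process is measured with additive Gaussian error at $J$ equally spaced visits in each of $n$ subjects. There are $p$ bounded random effects with unspecified distribution. The drift and the nondegenerate volatility function are unknown, but analytic in the state and the random effects. We prove that the minimax rate is a staircase in the number of visits. If $J=\lceil(\log n)^\alpha\rceil$ and $p/\alpha$ is not an integer, the smallest detectable volatility is $n^{-1/(4\lceil p/\alpha\rceil)}$ up to logarithmic factors, whether or not the error variance is known. For fixed $J>p$ and known error variance, it is $\exp\{-\Theta((\log n)^{1-p/J})\}$. For fixed $J$ and unknown error variance, at least $2p+2$ visits are needed to beat a logarithmic rate. This number is sufficient when the drift is free of the state and the volatility is constant.

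**Keywords.** Mixed models, Stochastic differential equations, Minimax testing, Measurement error, Moment matrices, Sparse designs

## 1. Introduction

Repeated measurements of a biological process rarely follow the solution of an ordinary differential equation (ODE). The departures are often modelled by a stochastic differential equation (SDE) with random individual parameters, observed with error. Donnet and Samson (2011) motivate this model by fluctuations that belong to the process and not to its measurement, and they give an algorithm for maximum likelihood estimation. However, such fluctuations have three possible explanations: intrinsic noise, measurement error, and deterministic differences between subjects that the chosen drift fails to describe. A parametric fit rules out the third by assumption. We ask when the data can rule it out.

Existing inference for SDE mixed models mostly takes the form of the drift as known. Tornøe et al. (2005) compare fitted ODE and SDE models. Picchini et al. (2010) and Baltazar-Larios et al. (2024) develop likelihood methods, and Delattre (2020) reviews the asymptotic theory. Delattre and Masuda (2025) allow flexible random effects, with error-free data and many more visits than subjects. Melnykova et al. (2024) test the diffusion coefficient of a directly observed process. In cell biology, intrinsic and extrinsic variability are separated experimentally, with two reporters per cell (Elowitz et al., 2002). We know of no minimax result for the three-way separation from a few noisy visits. Deconvolution theory suggests pessimism, since supports and noise levels are typically recovered at logarithmic rates under Gaussian errors (Genovese et al., 2012; Butucea and Matias, 2005).

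We show that much faster rates are possible when the dynamics depend analytically on $p$ bounded random effects. Our main result, Theorem 2, concerns a scalar process with nondegenerate volatility and additive Gaussian error of unknown variance. For each integer $k\ge2$, the smallest detectable volatility is, up to logarithmic factors,

$$n^{-1/(4k)}\qquad\text{when}\qquad C(\log n)^{p/k}\le J\le c(\log n)^{p/(k-1)}.$$

It is $n^{-1/4}$ for polylogarithmic $J\ge C(\log n)^p$. Thus additional visits leave the exponent unchanged over long ranges, and then multiplying their number by a constant gains a power of $n$.

The mechanism is a rank count. At the precision offered by $n$ subjects, analytic functions of $p$ random effects span about $(\log n)^p$ dimensions. Intrinsic noise of size $\gamma$ makes the matrix of second moments of the $\binom{J+k}{k}$ monomials of degree at most $k$ nonsingular, with smallest eigenvalue at least about $\gamma^{2k}$. The rate is set by the first degree at which the second count exceeds the first.

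Several ingredients come from other problems. Deconvolved moment matrices are due to Lindsay (1989). The exponent $1/(4k)$ also occurs for univariate mixtures of $k$ Gaussians with unknown variance (Wu and Yang, 2020), and we use the same moment comparison. Finding nearly vanishing polynomials by counting dimensions is classical (Bombieri and Pila, 1989) and is used for mixtures by Diakonikolas and Kane (2020). Descary and Panaretos (2019) separate smooth from rough variation through the rank of a covariance, which is the closest idea to our case $k=1$. Our lower bounds use the sets of Bose and Chowla (1962), an inequality in the style of Ingham (1936), and a quadrature argument in the style of Mhaskar et al. (2001).

Section 2 defines the model and the testing problem. Sections 3 and 4 treat known and unknown error variance. Section 5 gives two examples, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

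## 2. Mixed model and detection problem

### 2.1. Model and notations

For independent subjects $i=1,\dots,n$ and visits $t_j=j/J$, $j=1,\dots,J$, we observe

$$y_{ij}=X_{it_j}+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim_{i.i.d.}\mathcal N(0,\sigma^2),\tag{1}$$

$$dX_{it}=a(X_{it},t,\phi_i)\,dt+\gamma\, b(X_{it},t,\phi_i)\,dB_{it},\qquad X_{i0}=x_0(\phi_i),\tag{2}$$

$$\phi_i\sim_{i.i.d.}G.\tag{3}$$

The errors, Brownian motions and random effects are independent. The value $\gamma=0$ gives an ODE mixed model. We write $y_i=(y_{i1},\dots,y_{iJ})'$.

Fix $p\ge1$, $\rho>0$ and $L\ge2$. Let $\Phi=[-1,1]^p$, and let $\Phi_\rho$ be the set of points of $\mathbb C^p$ whose coordinates are at distance less than $\rho$ from $[-1,1]$. We assume:

**(M1)** $G$ is any distribution on $\Phi$, $\gamma\in[0,1]$ and $\sigma\in[1/L,L]$.

**(M2)** The real functions $a$, $b$, $x_0$ extend continuously to $\{|\mathrm{Im}\,x|<\rho\}\times[0,1]\times\Phi_\rho$, holomorphically in $(x,\phi)$. On this set, $|x_0|$, $|a(0,t,\phi)|$, $|\partial_xa|$ and $|b|$ are at most $L$.

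**(M3)** $b\ge1/L$ for real arguments.

Only $(p,\rho,L)$ are known. Some limit on heterogeneity, such as (M1) and (M2), is unavoidable, because otherwise the Brownian path could itself be called a random effect. Assumption (M3) makes $\gamma$ a measure of the size of the intrinsic noise.

### 2.2. Detection threshold

We test $H_0:\gamma=0$ against $H_1(g):\gamma\ge g$. The risk of a test is

$$\sup_{H_0}\mathbb P(\text{reject})+\sup_{H_1(g)}\mathbb P(\text{accept}),$$

where the suprema run over all models satisfying (M1-3). The *detection threshold* $\gamma_n$ is the infimum of the $g\in(0,1]$ for which some test has risk at most $1/2$, with $\inf\emptyset=1$. We write $\gamma_n^\sigma$ for the threshold when $\sigma$ is fixed and known. Clearly $\gamma_n^\sigma\le\gamma_n$.

In every upper bound below, the risk of the stated test tends to zero. In every lower bound, we construct a null and an alternative whose total variation distance tends to zero.

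## 3. Known error variance

### 3.1. Testing algorithm

Let $O$ be a $d\times J$ matrix with orthonormal rows, and let $k\ge1$. For a multi-index $\alpha$ and $s\ge0$, define the Hermite polynomial

$$H_\alpha(w;s)=E\,(w+\mathrm i\sqrt s\,Z)^\alpha,\qquad Z\sim\mathcal N(0,I_d).$$

The empirical moment matrix, corrected for an error variance $s$, is

$$\widehat M_O(s)=\Big(\frac1n\sum_{i=1}^nH_{\alpha+\beta}(Oy_i;s)\Big)_{|\alpha|,|\beta|\le k}.$$

Its expectation is denoted by $M_O(s)$. At $s=\sigma^2$ this is the moment matrix of the error-free vector $O(X_{t_1},\dots,X_{t_J})'$. Set

$$\omega=(2kJ)^k,\qquad \tau=\omega^{C_0}\,n^{-1/2}\log n,$$

where $C_0$ is a large constant depending on $(p,\rho,L)$.

**Algorithm 1 (eigenvalue test).** Take $O=I_J$. Reject $H_0$ if $\lambda_{\min}(\widehat M_O(\sigma^2))>\tau$.

### 3.2. Rates

**Proposition 1.** *Assume (M1-3), with $\sigma$ known. There are constants $A$ and $C$, depending only on $(p,\rho,L)$, with the following property. For all sequences $J=J_n$ and $k=k_n$ with $\binom{J+k}{k}\ge A(\log n)^p$, the risk of Algorithm 1 tends to zero for*

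$$g=(kJ\log n)^C\,n^{-1/(4k)}.$$

For fixed $J$, the required degree is of order $(\log n)^{p/J}$. The resulting rate is optimal up to the constant in the exponent.

**Theorem 1.** *Assume (M1-3), with $\sigma$ known and $J$ fixed. There are constants $c,C>0$ such that, for large $n$:*

*(a) if $J>p$, then $\exp\{-C(\log n)^{1-p/J}\}\le\gamma_n^\sigma\le\exp\{-c(\log n)^{1-p/J}\}$;*

*(b) if $J\le p$, then $\gamma_n^\sigma\ge c(\log n)^{-1/2}$.*

**Remark 1.** By Lemma 2 in the Appendix, the upper bounds remain true if $\sigma^2$ is replaced by a uniformly $\sqrt n$-consistent estimator with values in $[0,L^2]$. One duplicated measurement per subject provides such an estimator.

## 4. Unknown error variance

### 4.1. Testing algorithm

An ODE model can now absorb intrinsic noise by inflating $\sigma$. We prevent this with two sets of contrasts. Fine contrasts carry little intrinsic noise, so subtracting too much variance makes their moment matrix indefinite. Coarse contrasts carry more, so their moment matrix stays nonsingular at every variance that the fine contrasts allow.

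**Algorithm 2 (two-scale test).** Given $k$ and two matrices $O_f$, $O_c$, reject $H_0$ unless some $s\in[0,L^2]$ satisfies both

$$\lambda_{\min}(\widehat M_{O_f}(s))\ge-\tau\qquad\text{and}\qquad\lambda_{\min}(\widehat M_{O_c}(s))\le\tau.$$

### 4.2. Growing number of visits

Fix $k$, and let $d$ be the least integer with $\binom{d+k}{k}\ge A(\log n)^p$. Divide the first $2\ell d$ visits into $d$ consecutive blocks of length $2\ell$. Let $O^{(\ell)}$ have one row per block, equal to $-(2\ell)^{-1/2}$ on the first half of the block, $(2\ell)^{-1/2}$ on the second half, and zero elsewhere.

We run Algorithm 2 with $O_f=O^{(1)}$ and $O_c=O^{(\ell)}$, for a large constant $\ell$. To cover large volatilities, we also reject when

$$\frac1n\sum_{i=1}^n(y_{i4}-y_{i1})(y_{i3}-y_{i2})>\frac{2C_1}{J^2},\tag{4}$$

where $C_1$ is a constant specified in the proof.

**Theorem 2.** *Assume (M1-3) and fix an integer $k\ge1$. There are constants $c,C>0$, depending only on $(p,\rho,L,k)$, such that for any sequence $J=J_n$ and large $n$:*

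*(a) if $J^k\ge C(\log n)^p$, then $\gamma_n\le(J\log n)^C\,n^{-1/(4k)}$, and the test just described achieves this bound;*

*(b) if $J^{k-1}\le c(\log n)^p$, then $\gamma^\sigma_n\ge c\,(J\log n)^{-1}\,n^{-1/(4k)}$.*

*Part (b) holds even if $G$ is known to be uniform, $b=1$, and $a$ does not depend on $x$.*

Applying both parts with $k=\lceil p/\alpha\rceil$ gives the staircase.

**Corollary 1.** *Assume (M1-3). If $J=\lceil(\log n)^\alpha\rceil$, where $\alpha>0$ and $p/\alpha$ is not an integer, then both $\gamma_n$ and $\gamma_n^\sigma$ equal $n^{-1/(4\lceil p/\alpha\rceil)}$ up to powers of $\log n$.*

### 4.3. Fixed number of visits

When $J$ is fixed, not knowing $\sigma$ costs at least half of the visits.

**Theorem 3.** *Assume (M1-3), with $\sigma$ unknown and $J$ fixed, and put $d=\lfloor J/2\rfloor$. There are constants $c,C>0$ such that, for large $n$:*

*(a) if $J\le2p+1$, then $\gamma_n\ge c(\log n)^{-1/2}$;*

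*(b) if $J\ge2p+2$, then $\gamma_n\ge\exp\{-C(\log n)^{1-p/d}\}$;*

*(c) in the submodel where $b=1$ and $a$ does not depend on $x$, both lower bounds still hold, and for $J\ge2p+2$ the threshold is at most $\exp\{-c(\log n)^{1-p/d}\}$.*

We do not prove the upper bound in (c) outside this submodel.

## 5. Examples

Both examples are versions of those of Donnet and Samson (2011), with the random effects restricted to a bounded box.

**Ornstein-Uhlenbeck model.** The drift is linear with a random rate and a random level, so $p=2$. Suppose we wish to exclude every analytic ODE with two random effects, and not only the linear one. With a calibrated assay, three visits beat every power of $\log n$, while two do not. With growing $J$, detecting a volatility $\gamma$ requires about $\gamma^{-4}$ subjects when $J$ is a large multiple of $(\log n)^2$. It requires about $\gamma^{-8}$ subjects when $\log n\ll J\ll(\log n)^2$, and about $\gamma^{-12}$ when $(\log n)^{2/3}\ll J\ll\log n$. These are worst-case statements over the class (M1-3).

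**Gompertz model.** On the logarithmic scale, the drift is free of the state, $b=1$ and $p=3$. If the error is additive Gaussian on that scale, the model belongs to the submodel of Theorem 3(c). Without calibration, eight visits are necessary and sufficient to beat every power of $\log n$ in that submodel. With calibration, four suffice.

## 6. Discussion

The lower bounds apply to every procedure. In particular, no estimator of $\gamma$ can be uniformly accurate to within a third of these bounds, since it would yield a test. At such volatilities, a finding of intrinsic noise may rest entirely on the assumed form of the drift and of $G$.

Analyticity cannot be replaced by a fixed number of derivatives. For polylogarithmic $J$ and any fixed $k$, the drifts of Section 7.5 tend to zero together with any fixed number of their derivatives in $\phi$. Under finite smoothness the lower bound of Theorem 2(b) therefore holds for every $k$, and no polynomial rate is possible.

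The results are asymptotic, and the constants have not been tuned for practical use. The least favourable models have weak, rapidly oscillating random effects, so smaller classes may allow faster rates. Unbounded random effects are not covered. The main remaining question is whether Theorem 3(c) extends to state-dependent coefficients.

## 7. Appendix

### 7.1. Preliminary results

We omit the index $i$ and write $X=(X_{t_1},\dots,X_{t_J})'$. Constants $c,C$ may change from line to line. In Sections 7.1 and 7.2 they depend only on $(p,\rho,L)$. Afterwards they may also depend on whichever of $k$ and $J$ is fixed.

For a polynomial $Q=\sum_{|\alpha|\le k} q_\alpha z^\alpha$, put $\|Q\|^2=\sum q_\alpha^2$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. For a real diagonal matrix $V$, let $\mathcal H_V=\exp(\frac12\sum_lV_l\partial_l^2)$, which is a finite sum on polynomials.

In at most $J$ variables there are at most $\omega$ monomials of degree at most $k$. Expanding monomials shows that the following operations have norm at most $\omega^C$ for $\|\cdot\|$:

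- the derivatives $\partial^\alpha$;
- translations by vectors with entries at most $CJ$ in modulus;
- the operators $\mathcal H_V$ with $|V_l|\le CJ$;
- linear substitutions with entries at most one in modulus.

Let $m_t(\phi)$ solve (2) with $\gamma=0$, and put $m=(m_{t_1},\dots,m_{t_J})'$. Gronwall's lemma bounds $m_t$ on $\Phi$. Cauchy's inequality bounds $\partial_\phi x_0$ on $\Phi_{\rho/2}$, and also $\partial_\phi a$ for bounded $x$. By Gronwall's lemma again, the solution at a complex $\phi$ stays within $C\,\mathrm{dist}(\phi,\Phi)$ of a real solution. Hence there is $\rho'=\rho'(p,\rho,L)>0$ such that $m_t$, $\partial_xa(m_t,t,\cdot)$ and $b(m_t,t,\cdot)$ are holomorphic and uniformly bounded on $\Phi_{\rho'}$.

**Lemma 1.** *Let $f_1,\dots,f_N$ be holomorphic and bounded by $F$ on $\Phi_{\rho'}$, and real on $\Phi$. There is a constant $A$ such that, if $N\ge A(\log n)^p$, some unit vector $q\in\mathbb R^N$ satisfies $\sup_\Phi|\sum q_lf_l|\le CF\sqrt N/n$.*

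*Proof.* Let $K=\lceil N^{1/p}\rceil-1$, so that $K^p<N$. Choose a unit vector $q$ such that the tensor Chebyshev coefficients of $\sum q_lf_l$ with index in $\{0,\dots,K-1\}^p$ all vanish. The set $\Phi_{\rho'}$ contains a product of Bernstein ellipses, so the coefficient of index $\nu$ is at most $CF\sqrt Ne^{-c|\nu|}$. The remaining coefficients therefore sum in modulus to at most $CF\sqrt Ne^{-cK}$. Take $A$ large. ∎

Apply the lemma to the monomials $(Om)^\alpha$. If $\binom{d+k}{k}\ge A(\log n)^p$, there is a polynomial $P$ of degree at most $k$ with

$$\|P\|=1,\qquad\sup_{\phi\in\Phi}|P(Om(\phi))|\le\omega^C/n.\tag{5}$$

**Lemma 2.** *Uniformly over (M1-3), in operator norm and for $s,s'\in[0,L^2]$,*

$$E\sup_s\|\widehat M_O(s)-M_O(s)\|\le\omega^Cn^{-1/2},\qquad\|M_O(s)-M_O(s')\|\le\omega^C|s-s'|.$$

*Proof.* Since $b$ is bounded, the Burkholder and Gronwall inequalities give $\|\sup_t|X_t|\|_r\le C\sqrt r$ for $r\ge2$. Each coordinate of $Oy$ thus has $L^r$ norm at most $C\sqrt{rJ}$. The variable $H_{\alpha+\beta}(Oy;s)$ is a polynomial in $s$ of degree at most $k$, whose coefficients have $L^2$ norm at most $\omega^C$. Bound the standard deviation of the sample mean of each coefficient, and sum over coefficients and entries. The same coefficient bounds give the second inequality. ∎

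Take $C_0$ large. With probability tending to one uniformly, $\sup_s\|\widehat M_O(s)-M_O(s)\|\le\tau/2$ for each matrix $O$ in use. Under $H_0$, (5) gives $0\le\lambda_{\min}(M_O(\sigma^2))\le\tau/2$. Hence both algorithms accept $H_0$ on this event. To prove power, it suffices to show that the relevant population eigenvalue is above $2\tau$ or below $-2\tau$.

### 7.2. Proof of Proposition 1

**Lemma 3.** *Under (M1-3), every polynomial $Q$ of degree at most $k$ satisfies*

$$E\,Q(OX)^2\ge\gamma^{2k}\omega^{-C}\|Q\|^2.$$

*Proof.* Since $OO'=I$, we have $\|Q\|\le\omega^C\|Q\circ O\|$. So we may take $O=I_J$. Fix $\phi$ and $\gamma>0$.

The process $\xi_t=(X_t-m_t)/\gamma$ starts at zero. It solves an SDE whose drift is $L$-Lipschitz and vanishes at zero, and whose volatility is $C$-Lipschitz with values in $[1/L,L]$. The transition density of such an SDE over a time $\Delta\le1$ is bounded above and below by multiples of Gaussian densities with variance proportional to $\Delta$, centred at the flow of the drift. The constants depend only on the preceding bounds (Delarue and Menozzi, 2010; Menozzi et al., 2021). The flow moves $x$ by at most $C\Delta|x|$. The transition densities $\pi_j$ of $\xi$ between visits therefore satisfy

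$$c\sqrt J\exp\{-CJ(x'-x)^2-Cx^2\}\le\pi_j(x,x')\le C\sqrt J.\tag{6}$$

Let $\pi$ be the joint density of $\xi$ at the visits. For $S\subset\{1,\dots,J\}$ with $|S|\le k$, set

$$\mathcal K_S=\Big\{x:\ \max_j|x_j|\le R,\ \ J\sum_{j\le J:\ j\in S\text{ or }j-1\in S}(x_j-x_{j-1})^2\le Rk\Big\},$$

with the convention $x_0=0$. Second moment bounds give $\pi(\mathcal K_S)\ge1/2$ for a large constant $R$. On $\mathcal K_S$, the coordinates of $m+\gamma x$ are bounded by a constant $R'\ge1$.

Put $\Lambda=3kJR'$ and choose $\alpha$ to maximize $|q_\alpha|\Lambda^{|\alpha|}$. Then $|q_\alpha|\ge\omega^{-C}\|Q\|$. Since $\binom{\alpha+\beta}{\alpha}\le k^{|\beta|}$ when $|\alpha+\beta|\le k$, we have for $|z|_\infty\le R'$

$$\Big|\frac{\partial^\alpha Q(z)}{\alpha!}-q_\alpha\Big|\le|q_\alpha|\sum_{r\ge1}\Big(\frac{kJR'}{\Lambda}\Big)^r=\frac{|q_\alpha|}2.\tag{7}$$

Let $S$ be the support of $\alpha$, and let $u\in[-1,1]^S$, extended by zero. Shifting $x$ by $u/\sqrt J$ changes at most $2k$ factors of $\pi(x)$. By (6), $\pi(x+u/\sqrt J)\ge e^{-Ck}\pi(x)$ on $\mathcal K_S$. A change of variable gives

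$$E[Q(X)^2\mid\phi]\ge e^{-Ck}\int_{\mathcal K_S}Q\big(m+\gamma x+\gamma u/\sqrt J\big)^2\,\pi(x)\,dx.\tag{8}$$

Fix $x\in\mathcal K_S$ and regard the polynomial in (8) as a function of $u$. By (7), its coefficient of $u^\alpha$ has modulus at least $(\gamma/\sqrt J)^k|q_\alpha|/2$. Markov's polynomial inequality states that a partial derivative multiplies the supremum on the cube by at most $k^2$. So the supremum is at least $k^{-2k}$ times that coefficient.

The same inequality shows that the modulus is at least half its maximum within $\ell^\infty$ distance $1/(2k^3)$ of a maximizer. This region occupies a fraction at least $(4k^3)^{-k}$ of the cube. Averaging (8) over $u$ and then over $\phi$ proves the lemma. ∎

Lemma 3 gives $\lambda_{\min}(M_{I}(\sigma^2))\ge\gamma^{2k}\omega^{-C}$. For any prescribed $C'$, the condition $\gamma\ge(kJ\log n)^Cn^{-1/(4k)}$ with $C$ large implies

$$\gamma^{2k}\ge\omega^{C'}\tau.\tag{9}$$

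This proves Proposition 1. For fixed $J>p$, the choice $k\asymp(\log n)^{p/J}$ gives the upper bound in Theorem 1(a).

### 7.3. Proof of Theorem 2(a)

For a random vector $U$ and a real diagonal matrix $V$, define

$$\mathcal Q_V(P)=\sum_\alpha\frac{V^\alpha}{\alpha!}E\big(\partial^\alpha P(U)\big)^2.$$

Then

$$E[\mathcal H_V(Q^2)(U)]=\mathcal Q_V(\mathcal H_VQ).\tag{10}$$

For $V\ge0$ this is Parseval's identity for the Hermite expansion. Both sides are polynomial in $V$, so it holds for all $V$. In particular, if $U=OX$ and $\vartheta=s-\sigma^2$, the quadratic form of $M_O(s)$ is $Q\mapsto\mathcal Q_{-\vartheta I}(\mathcal H_{-\vartheta I}Q)$.

**Lemma 4.** *Let $0\le V_l\le CJ$. Suppose $\mathcal Q_{-V}(P)\ge-\epsilon\|P\|^2$ for all $P$ of degree at most $k$. Then every such $P$ with $\|P\|=1$ satisfies*

$$\sum_lV_l\,E(\partial_lP(U))^2\le k\,EP(U)^2+\omega^C\epsilon,\qquad\mathcal Q_V(P)\le2^kEP(U)^2+\omega^C\epsilon.$$

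*Proof.* By the binomial formula,

$$f(z):=\mathcal Q_{(z-1)V}(P)=\sum_\alpha z^{|\alpha|}\frac{V^\alpha}{\alpha!}\mathcal Q_{-V}(\partial^\alpha P).$$

This polynomial has degree at most $k$, and its coefficients are at least $-\omega^C\epsilon$. Hence $kf(1)-f'(1)$ and $2^kf(1)-f(2)$ are both at least $-\omega^C\epsilon$. These are the two claims. ∎

Now fix $k$. We may assume (9) with $C'$ as large as needed, and also $J\log n\le n^{1/4}$, since otherwise the bound exceeds one. As $d\le C(\log n)^{p/k}$, the hypothesis of (a) makes $J/d$ larger than any prescribed constant. The constants $c_1$, $c_2$, $C_2$ below do not depend on $\ell$.

*Step 1: Gaussian comparison.* Let $U=O^{(\ell)}X$. The rows of $O^{(\ell)}$ sum to zero, so

$$U_l=\int_0^1\kappa_l\,dX_t,\qquad\kappa_l(t)=\sum_jO^{(\ell)}_{lj}1_{t\le t_j}.$$

The $\kappa_l$ have disjoint supports, and

$$v_\ell:=\gamma^2\int\kappa_l^2=\gamma^2\,\frac{2\ell^2+1}{6J}.$$

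Condition on $\phi$. Put $a'_t=\partial_xa(m_t,t,\phi)$ and $b_t=b(m_t,t,\phi)$, and let $d\eta_t=a'_t\eta_t\,dt+b_t\,dB_t$ with $\eta_0=0$. Define $\bar U$ in the same way as $U$, with $m+\gamma\eta$ in place of $X$. It is Gaussian. For deterministic $\kappa$,

$$\int\kappa\,d\eta=\int b_s\,(\kappa+\mathcal V\kappa)(s)\,dB_s,\qquad\mathcal V\kappa(s)=\int_s^1\kappa(t)\,a'_t\,e^{\int_s^ta'}dt.$$

The Volterra operator $\mathcal V$ has a bounded kernel, so $I+\mathcal V$ and its inverse are uniformly bounded on $L^2[0,1]$. Therefore

$$c\,v_\ell I\le\mathrm{Cov}(\bar U\mid\phi)\le C\,v_\ell I.\tag{11}$$

The difference $\xi-\eta$ has drift $a'_t(\xi_t-\eta_t)+O(\gamma\xi_t^2)$ and volatility $O(\gamma|\xi_t|)$. The Burkholder and Gronwall inequalities give

$$\big\|\,|U-\bar U|\,\big\|_r\le C_r\,\gamma\sqrt{d\,v_\ell}.$$

We use three standard facts about a polynomial $P$ of degree at most $k$ in a standard Gaussian vector of any dimension:

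$$\mathrm{Var}\,P\le E|\nabla P|^2,\qquad E|\nabla P|^2\le k\,EP^2,\qquad\|P\|_4\le3^{k/2}\|P\|_2.$$

With (11), the last two give $\||\nabla^rP(\bar U)|\|_4\le Cv_\ell^{-r/2}\|P(\bar U)\|_2$, where $|\cdot|$ is the Euclidean norm of the derivative tensor. When $\gamma^2d\le1$, Taylor's formula and Hölder's inequality yield

$$\|P(U)-P(\bar U)\|_2\le C\gamma\sqrt d\,\|P(\bar U)\|_2.$$

Suppose that $\gamma^2d\le c_1$, with $c_1$ small. Then $\|P(U)\|_2$ and $\|P(\bar U)\|_2$ are within a factor two of each other, for every $P$ of degree at most $k$. Apply this to $P$ and to its derivatives, and integrate over $\phi$. We obtain

$$E|\nabla^rP(U)|^2\le Cv_\ell^{-r}\,EP(U)^2,\qquad1\le r\le k,\tag{12}$$

$$EP(U)^2\le4E\big(E[P(\bar U)\mid\phi]\big)^2+C_2\,v_\ell\,E|\nabla P(U)|^2.\tag{13}$$

*Step 2: small volatilities.* Let $\gamma^2d\le c_1$, $s\in[0,L^2]$ and $\vartheta=s-\sigma^2$.

First consider the coarse contrasts. If $\vartheta\le c_2v_\ell$ with $c_2$ small, then

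$$\mathcal Q_{-\vartheta I}(P)=\sum_{r=0}^k\frac{(-\vartheta)^r}{r!}E|\nabla^rP(U)|^2\ge\frac12EP(U)^2.$$

This is immediate for $\vartheta\le0$ and follows from (12) otherwise. Lemma 3, (9) and (10) then give $\lambda_{\min}(M_{O_c}(s))>2\tau$.

Next consider the fine contrasts, and suppose $\vartheta\ge2kC_2v_1$. We claim that $\lambda_{\min}(M_{O_f}(s))<-2\tau$. If not, (10) and Lemma 4 give, for $\|P\|=1$,

$$\vartheta\,E|\nabla P(U)|^2\le k\,EP(U)^2+\omega^C\tau.\tag{14}$$

The functions $\phi\mapsto E[\bar U^\alpha\mid\phi]$ are polynomials in the conditional mean and covariance of $\bar U$. They are therefore holomorphic and bounded by $\omega^C$ on $\Phi_{\rho'}$. Lemma 1 supplies $P$ with $\|P\|=1$ and $|E[P(\bar U)\mid\phi]|\le\omega^C/n$ on $\Phi$. For this $P$, (13) and (14) imply

$$EP(U)^2\le\tfrac12EP(U)^2+\omega^C\tau.$$

This contradicts Lemma 3 and (9), which proves the claim.

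Choose the constant $\ell$ so that $c_2v_\ell\ge2kC_2v_1$. Every $s$ then falls under one of the two cases, and Algorithm 2 rejects with probability tending to one.

*Step 3: large volatilities.* The statistic in (4) has variance $O(1/n)$ and expectation

$$\mu=E(X_{t_4}-X_{t_1})(X_{t_3}-X_{t_2}).$$

The drift parts of these increments have $L^2$ norm $O(1/J)$. Their martingale parts have norm $O(\gamma/\sqrt J)$ and covariance at least $\gamma^2/(L^2J)$. So there is a constant $C_1$ such that $|\mu|\le C_1/J^2$ under $H_0$, and in general

$$\mu\ge\frac{\gamma^2}{2L^2J}-\frac{C_1}{J^2}.$$

If $\gamma^2d>c_1$ and $J/d$ is large enough, then $\mu\ge3C_1/J^2$. Since $J^4/n\to0$, Chebyshev's inequality shows that (4) has probability tending to one in this case, and to zero under $H_0$. ∎

### 7.4. Proof of the upper bound in Theorem 3(c)

In the submodel, $X$ is the sum of $m(\phi)$ and an independent $\mathcal N(0,\gamma^2\Sigma)$ vector, where $\Sigma=(t_j\wedge t_{j'})$. The matrix $\Sigma^{-1}$ is tridiagonal with nonzero off-diagonal entries, so $\Sigma$ has distinct eigenvalues $\lambda_1>\dots>\lambda_J$.

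Let the rows of $O_c$ be the first $d$ unit eigenvectors, and those of $O_f$ the last $d$. Put $\bar\lambda=(\lambda_d+\lambda_{J-d+1})/2$. Run Algorithm 2 with the least $k$ such that $\binom{d+k}{k}\ge A(\log n)^p$, and assume (9).

For either matrix $O$, apply (10) with $U=Om(\phi)$ and the diagonal matrix $V=\gamma^2O\Sigma O'-\vartheta I$. The quadratic form of $M_O(s)$ is $\mathcal Q_V(\mathcal H_VQ)$. Since $U$ is bounded, every diagonal $W\ge c\gamma^2I$ satisfies

$$\mathcal Q_W(P)\ge(c\gamma^2)^k\,E\|P(U+\cdot)\|^2\ge\gamma^{2k}\omega^{-C}\|P\|^2.\tag{15}$$

If $\vartheta\le\gamma^2\bar\lambda$, then $V\ge c\gamma^2I$ for $O_c$, and (15) gives $\lambda_{\min}(M_{O_c}(s))>2\tau$.

Otherwise $W=-V\ge c\gamma^2I$ for $O_f$. Suppose that $\lambda_{\min}(M_{O_f}(s))\ge-2\tau$. The second inequality of Lemma 4, applied to the polynomial in (5), gives $\mathcal Q_W(P)\le\omega^C\tau$. This contradicts (15) and (9).

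The test therefore rejects with probability tending to one. Since $k\asymp(\log n)^{p/d}$, the stated rate follows. ∎

### 7.5. Proof of Theorem 2(b)

All lower bounds use models of the following form. Let $f_1,\dots,f_J$ be holomorphic and bounded by $F$ on $\Phi_\rho$, and real on $\Phi$. Choose smooth functions $e_j$ with $e_j(0)=0$, $e_j(t_{j'})=1_{j=j'}$ and $\sum_j|e_j'|\le CJ$. Set $a(x,t,\phi)=\sum_je_j'(t)f_j(\phi)$, $b=1$ and $x_0=0$. Then

$$X_{t_j}=f_j(\phi)+\gamma B_{t_j},\qquad\text{and (M2-3) hold whenever }JF\le c.\tag{16}$$

**Lemma 5.** *Let $U^0,U^1$ be random vectors in $\mathbb R^J$ with the same moments up to order $h\ge1$. Suppose that $\||U^i|\|_r\le\delta\sqrt r$ for all $r\ge2$. Let $Z$ be an independent standard Gaussian vector. If $\delta\le c$, the $\chi^2$ divergence of the law of $U^1+\sigma Z$ from that of $U^0+\sigma Z$ is at most $(C\delta)^{2h+2}$. The constants depend only on $L$.*

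*Proof.* Subtract the common mean and rescale so that $\sigma=1$. This changes $\delta$ by a constant factor. Let $p_0,p_1$ be the two densities and $\varphi$ the standard Gaussian density. Jensen's inequality gives $p_0\ge\varphi\exp(-E|U^0|^2/2)\ge c\varphi$. The Hermite expansion gives

$$\int\frac{(p_1-p_0)^2}{\varphi}=\sum_{r>h}\frac{|E(U^1)^{\otimes r}-E(U^0)^{\otimes r}|^2}{r!}\le4\sum_{r>h}\frac{(\delta^2r)^r}{r!}\le4\sum_{r>h}(e\delta^2)^r.\qquad∎$$

If the divergence for one subject is $o(1/n)$, the total variation distance between the two samples tends to zero.

For $k=1$, compare $X=0$ with $X_t=\gamma B_t$, where $\gamma=n^{-1/4}/(J\log n)$. Lemma 5 with $h=1$ concludes. Now let $k\ge2$.

*Step 1: frequencies.* For every prime $q$ and every $h\ge1$, there are $q$ integers in $[1,q^h]$ whose sums of $h$ terms are distinct up to reordering (Bose and Chowla, 1962). The same is then true of sums of any smaller fixed number of terms. Take $h=k-1$ and $J(k-1)\le q\le2J(k-1)$. Add $2kq^{k-1}$ to each integer, and call the results $N_1,\dots,N_q$.

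We claim that $\sum r_iN_i\ne0$ for all integer vectors $r$ with $0<|r|_1\le2k-1$. If $\sum r_i\ne0$, the added constant dominates. If $\sum r_i=0$, the positive and negative parts of $r$ have the same mass, at most $k-1$, and the Bose-Chowla property applies.

Write each $N_i$ in base $K$ with $p$ digits, where $K\le CJ^{(k-1)/p}$. A linear relation among the digit vectors would give the same relation among the $N_i$. Label $J(k-1)$ of these vectors as $\nu_{jl}$, with $j\le J$ and $l\le k-1$. Let $\phi$ be uniform on $\Phi$. Expanding products of cosines into exponentials shows that the variables $\cos(\pi\nu_{jl}\cdot\phi)$ have the same joint moments, up to order $2k-1$, as cosines of independent uniform angles.

*Step 2: amplitudes.* The map $z\mapsto(\sum_lz_l^r)_{1\le r\le k-1}$ has a nonsingular Vandermonde Jacobian at $z=(1,\dots,k-1)$. So there are a positive vector $z'$ and a number $\theta>0$, depending only on $k$, such that

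$$\sum_lz_l'=\sum_lz_l-2\theta,\qquad\sum_l(z'_l)^r=\sum_lz_l^r\quad(2\le r\le k-1).$$

Put $D_j=\sum_l\sqrt{z_l}\cos(\pi\nu_{jl}\cdot\phi)$, and define $D_j'$ in the same way from $z'$. For independent angles, the odd cumulants of $D_j$ vanish, its variance is $\frac12\sum z_l$, and its cumulant of order $2r$ is a fixed multiple of $\sum z_l^r$. Hence $(D_j)_j$ and $(D_j'+\sqrt\theta Z_j)_j$ have the same moments up to order $2k-1$, where $Z$ is standard Gaussian and independent of $\phi$.

*Step 3: the two models.* Let $\delta=n^{-1/(4k)}/(J^{3/2}\log n)$. In (16), define

- the null by $f_j=\delta\sum_{i\le j}D_i$ and $\gamma=0$;
- the alternative by $f_j=\delta\sum_{i\le j}D_i'$ and $\gamma=\delta\sqrt{\theta J}$.

Here $F\le CJ\delta e^{\pi p\rho K}$. If $J^{k-1}\le c(\log n)^p$ with $c$ small, then $e^{\pi p\rho K}\le n^{1/(8k)}$. So $JF\to0$ and both models are admissible.

The two vectors $X$ share their moments up to order $2k-1$, and both satisfy $\||X|\|_r\le CJ^{3/2}\delta\sqrt r$. Lemma 5 bounds the divergence by $(CJ^{3/2}\delta)^{4k}=o(1/n)$. Finally, $\gamma=\sqrt\theta\,n^{-1/(4k)}/(J\log n)$. ∎

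### 7.6. Proof of the lower bounds in Theorems 1 and 3

**Lemma 6.** *Fix $d\ge1$. For every $h\ge2$ there are a distribution $G$ on $\Phi$ and vectors $\nu_1,\dots,\nu_d\in[0,K]^p$, with $K=Ch^{(d-p)_+/p}$, such that*

$$\zeta(\phi)=R\sqrt h\,\big(\cos(\nu_l\cdot\phi)\big)_{l\le d},\qquad\phi\sim G,$$

*has the moments of $\mathcal N(0,I_d)$ up to order $h$. The constants $C$ and $R$ depend only on $(p,d)$.*

*Proof. Step 1: separated frequencies.* Let $\chi$ be a smooth probability density supported in $\Phi$. Its Fourier transform decays rapidly. So there is $\lambda$ such that every finite set of frequencies that is $\lambda$-separated in $\ell^\infty$ satisfies $\sum_{\nu'\ne\nu}|\hat\chi(\nu-\nu')|\le1/2$ for each of its elements $\nu$. For such a set,

$$\frac12\sum|w_\nu|^2\le\int\Big|\sum w_\nu e^{\mathrm i\nu\cdot\phi}\Big|^2\chi(\phi)\,d\phi\le\frac32\sum|w_\nu|^2.\tag{17}$$

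Let $H$ be a large integer multiple of $h$. We choose the $\nu_l$ so that the sums $\sum r_l\nu_l$, for integer vectors with $|r|_\infty\le H$, are $\lambda$-separated. If $d\le p$, take $\lambda$ times the first $d$ coordinate vectors.

If $d>p$, draw the $\nu_l$ independently and uniformly in $[0,K]^p$. For $r\neq0$, the probability that $|\sum r_l\nu_l|_\infty<\lambda$ is at most $(2\lambda/(K|r|_\infty))^p$. The sum of these bounds over $0<|r|_\infty\le2H$ is at most $CK^{-p}H^{d-p}$. This is less than one for the stated $K$.

*Step 2: density of the image.* Fix angles $\theta_1,\dots,\theta_d$, and put

$$\psi_l=\nu_l\cdot\phi-\theta_l,\qquad T=\prod_{l=1}^d\sum_{|r|<H}(H-|r|)\,e^{\mathrm ir\psi_l}.$$

Multiplying $T$ by $1-e^{\mathrm i\psi_l}$ takes first differences of its coefficients in direction $l$. This multiplies their sum of squares by at most $3/H^2$. By (17),

$$\int\sum_l|1-e^{\mathrm i\psi_l}|^2\,|T|^2\chi\le\frac{9d}{H^2}\int|T|^2\chi.$$

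Hence some $\phi\in\Phi$ satisfies $|\cos(\nu_l\cdot\phi)-\cos\theta_l|\le3\sqrt d/H$ for all $l$.

Partition $\mathcal C=[-R\sqrt h,R\sqrt h]^d$ into equal cubes of side $\epsilon\asymp c_3/\sqrt h$. For any given $R$ and small $c_3$, taking $H/h$ large ensures that $\zeta(\Phi)$ meets every cube.

*Step 3: duality.* Let $Q$ have degree at most $h$ and be nonnegative on $\zeta(\Phi)$, and let $Z\sim\mathcal N(0,I_d)$. We show that $EQ(Z)\ge0$.

Hypercontractivity gives $\|Q(Z)\|_2\le3^hE|Q(Z)|$. Also $\mathbb P(Z\notin\mathcal C)\le2de^{-R^2h/2}$. For $R$ large, the Cauchy-Schwarz inequality therefore gives

$$E[|Q(Z)|;Z\notin\mathcal C]\le\tfrac14E|Q(Z)|.$$

On each cube, the negative part $Q_-$ is at most the oscillation of $Q$. Integrating one coordinate at a time bounds this oscillation by

$$C\sum_{\emptyset\ne S\subset\{1,\dots,d\}}\epsilon^{|S|}\,\mathrm{avg}\,|\partial_SQ|,$$

where $\partial_S=\prod_{l\in S}\partial_l$ and the average is over the cube. If $c_3R\le1$, the Gaussian density varies by a bounded factor on each cube.

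Freud's (1977) inequality states that $E|P'(Z_1)|\le C\sqrt h\,E|P(Z_1)|$ for univariate polynomials $P$ of degree at most $h$. Applying it in each variable, we obtain for $c_3$ small

$$E[Q_-(Z);Z\in\mathcal C]\le Cc_3\,E|Q(Z)|\le\tfrac14E|Q(Z)|.$$

Thus $EQ(Z)=E|Q(Z)|-2EQ_-(Z)\ge0$. By the separation theorem, the Gaussian moment vector belongs to the convex hull of the compact set $\{(\zeta(\phi)^\alpha)_{|\alpha|\le h}:\phi\in\Phi\}$. This provides $G$. ∎

The vector $\zeta$ satisfies $\||\zeta|\|_r\le C\sqrt r$ for all $r\ge2$. This follows from the matched even moments when $r\le h-2$, and from boundedness otherwise. We now define two models of the form (16), both with random effects distributed as $G$.

*Known variance.* Take $d=J$. The null has $f=g\Sigma^{1/2}\zeta$ and $\gamma=0$. The alternative has $f=0$ and $\gamma=g$. The two vectors $X$ have the same moments up to order $h$.

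*Unknown variance.* Take $d=\lfloor J/2\rfloor$. The matrix $\Sigma-\lambda_{d+1}I$ has at most $d$ eigenvalues of each sign. We can therefore write

$$\Sigma-\lambda_{d+1}I=R_+R_+'-R_-R_-'$$

with $J\times d$ matrices $R_\pm$. Define

- the null by $f=gR_+\zeta$, $\gamma=0$ and $\sigma^2=1+g^2\lambda_{d+1}$;
- the alternative by $f=gR_-\zeta$, $\gamma=g$ and $\sigma^2=1$.

For $J=1$, take $f=0$ in both. In each model, $y$ is distributed as a standard Gaussian vector plus an independent vector whose moments up to order $h$ are those of $\mathcal N(0,g^2(\Sigma+R_-R_-'))$.

*Conclusion.* In both settings take $g=c\,h^{-1/2}e^{-p\rho K}$ with $c$ small. The models are admissible by (16). Lemma 5 bounds the divergence by $(Cg)^{2h+2}\le e^{-2p\rho Kh}$.

If $d>p$, then $Kh\asymp h^{d/p}$. Taking $h$ to be a large multiple of $(\log n)^{p/d}$ makes the divergence at most $n^{-2}$, with $g\ge\exp\{-C(\log n)^{1-p/d}\}$.

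If $d\le p$, then $K$ is constant. Taking $h$ to be a large multiple of $\log n$ gives the same bound on the divergence, with $g\ge c(\log n)^{-1/2}$.

All these models have $b=1$ and a drift free of $x$. This completes the proofs of Theorems 1 and 3. ∎
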